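# Beyond Weak Convexity: Optimal Lagrangian Proximal Methods for Non-smooth Functional Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraints in machine learning are often neither smooth nor convex. For such problems, Moon, Kim, Chandra, Brinton and Hashemi state an $\widetilde O(\epsilon^{-2})$ bound on the number of Lagrangian proximal steps needed to reach an $\epsilon$-KKT solution in expectation, assuming that the multiplier iterates are bounded. We determine the optimal complexity in this model for any fixed number $m$ of constraints. There are three main results. (i) For arbitrary Lipschitz constraints, $O(\epsilon^{-2})$ steps produce a distribution on at most $m+1$ points that is nearly stationary for one common multiplier and nearly feasible and complementary on average. (ii) For non-smooth weakly convex constraints, a single-loop method produces one $\epsilon$-KKT point in $O(\epsilon^{-2})$ steps. Neither rate has a logarithmic factor, and conditions on the problem data replace the hypothesis on the iterates. (iii) For $\ell$-weakly convex constraints, the optimal cost of one $\epsilon$-KKT point is $\Theta(\min\{\ell,\epsilon^{-1}\}\epsilon^{-2})$, even with one constraint and randomization. Hence the earlier bound cannot hold in the generality in which it was stated.

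## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+r(x)\quad\text{s.t.}\quad g(x)\le 0. \tag{1}$$
Here $f$ is smooth, $r$ is proper, closed and convex, and $g:\mathbb R^n\to\mathbb R^m$ is Lipschitz. Neither $f$ nor $g$ has to be convex. Fairness-constrained and Neyman–Pearson classification are typical examples, often with many variables and few constraints.

Moon et al. [1] propose a single-loop method for (1), called PLADA. Its primal update is an exact *Lagrangian proximal step*
$$\operatorname{Prox}_\eta(v,\lambda)\in\operatorname*{argmin}_x\Big\{r(x)+\langle\lambda,g(x)\rangle+\tfrac1{2\eta}\|x-v\|^2\Big\}. \tag{2}$$
Their main theorem for non-smooth constraints [1, Theorem 20] asserts that, if the multiplier iterates are bounded, a random iterate is $\epsilon$-KKT in expectation after $\widetilde O(\epsilon^{-2})$ steps.

This statement has a logarithmic factor, and its hypothesis cannot be checked from the data. There is also a more basic obstacle: step (2) may jump over every KKT point, whichever multiplier is used. We therefore ask:

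> *What is the optimal number of Lagrangian proximal steps for (1), and when is it $O(\epsilon^{-2})$?*

The table gives our answer, with $m$ and the other problem constants fixed. A *mixed* solution is a random point whose constraint values are averaged before they are tested (Definition 1).

| Output | Constraints | Oracle calls | Theorems |
|---|---|---|---|
| mixed $\epsilon$-KKT solution | Lipschitz | $\Theta(\epsilon^{-2})$ | 12, 21(b) |
| $\epsilon$-KKT point | $\ell$-weakly convex, $\ell\gtrsim1$ | $\Theta(\min\{\ell,\epsilon^{-1}\}\epsilon^{-2})$ | 16, 18, 21(a) |
| $\epsilon$-KKT point | Lipschitz | $\Theta(\epsilon^{-3})$, with $\Theta(\epsilon^{-2})$ gradients | 18, 21 |

### 1.1 Related Work

**Smooth constraints.** Augmented Lagrangian methods attain $\widetilde O(\epsilon^{-3})$ under a regularity condition [2, 3]. For convex constraints, Pu, Sun and Zhang [4] obtain $O(\epsilon^{-2})$ in one loop under Slater's condition and linear independence (LICQ). Xu [5] obtains $\widetilde O(\epsilon^{-2})$ for $O(1)$ smooth convex constraints by applying cutting planes to dual subproblems. That idea is the closest precursor of our upper bounds. We keep one localization set for the whole run and amortize its cost.

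**Non-smooth constraints.** For weakly convex constraints, subgradient methods need about $\epsilon^{-4}$ steps [6, 7], each cheaper than (2). For composite constraints, Zhu and Li [8] need $O(\epsilon^{-3})$ prox-linear augmented Lagrangian steps. They reach $O(\epsilon^{-2})$ with piecewise linear outer functions, strict complementarity and a form of LICQ. The rate $O(\epsilon^{-2})$ is classical when every subproblem contains a model of the entire exact penalty [9], whereas (2) contains only one linear combination of the constraints. Single-loop smoothing gives $O(\epsilon^{-3})$ for Lipschitz functions of smooth maps [10].

**Randomized solutions and lower bounds.** Solutions that are feasible on average, including mixtures of $m+1$ points, appear in [11, 12]. The non-convex guarantees there use approximate global minimization of the whole Lagrangian. We access $f$ only through values and gradients. Our lower bound builds on the chain of Carmon et al. [13] and the random rotations of [13, 14]. Lower bounds for affine constraints are given in [15].

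### 1.2 Our Contributions

- **The optimal rate for all Lipschitz constraints.** Algorithm 1 finds a mixed solution with $O(\epsilon^{-2})$ gradients and proximal steps. Its step size does not depend on $\epsilon$. From a strictly feasible start it needs no constraint qualification.
- **The optimal rate for a single point.** Under weak convexity, Algorithm 2 takes $O(\epsilon^{-2})$ iterations, each with at most one step (2). A Mangasarian–Fromovitz condition suffices, with no LICQ, strict complementarity or error bound.
- **A matching lower bound.** Theorem 21 gives the exact price of non-convexity in $g$. It rules out the rate of [1, Theorem 20] for every algorithm on the Lipschitz class. Proposition 20 is a direct counterexample for PLADA.

To our knowledge, these results are new. The bounds for Algorithms 1 and 2 depend polynomially on $m$. As in [1], step (2) is assumed exact. We do not address the separate theorem of [1] on methods that linearize a smooth $g$.

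### 1.3 Outline

Section 2 fixes the setting. Sections 3 and 4 treat mixed and deterministic solutions, and Section 5 gives the lower bounds. Proofs of the lemmas and of the lower bounds are in the appendices.

## 2 Preliminaries

Norms are Euclidean, $a_\pm=\max\{\pm a,0\}$, and $\Pi$ denotes projection. We write $X=\operatorname{dom}r$, $\mathcal N_X$ for its normal cone, and $\partial$ for the limiting subdifferential. The Lagrangian is $\mathcal L(x,\lambda)=F(x)+\langle\lambda,g(x)\rangle$, and the stationarity residual is
$$R(x,\nu)=\operatorname{dist}\Big(0,\ \nabla f(x)+\partial r(x)+\sum_j\nu_j\partial g_j(x)\Big).$$

**Definition 1 (Approximate KKT solutions).** A finitely supported random point $x\in X$ is a *mixed $\epsilon$-KKT solution* if some deterministic $\nu\ge0$ satisfies
$$\mathbb E R(x,\nu)^2\le\epsilon^2,\qquad \|[\mathbb Eg(x)]_+\|\le\epsilon,\qquad \sum_j|\nu_j\,\mathbb Eg_j(x)|\le\epsilon .$$
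If $x$ is deterministic, it is an *$\epsilon$-KKT point*, as in [1, Definition 2].

**Assumption 2.** The set $X$ is compact, $f$ is $C^1$ near $X$, and $\nabla f$ is $L$-Lipschitz on $X$, where $L\ge1$.

**Assumption 3.** The map $g$ is locally Lipschitz. On $X$ it is $M$-Lipschitz and $\|g\|\le B$.

These two assumptions are always in force. The next is used only where stated, and is vacuous for $\ell=\infty$.

**Assumption 4 (Weak convexity).** For each $\lambda\ge0$, the function $\langle\lambda,g(\cdot)\rangle+\frac\ell2\|\lambda\|\,\|\cdot\|^2$ is convex on $X$.

Fix $\epsilon\in(0,1]$, a possibly infeasible start $x_0\in X$, and a radius $\Lambda\ge2$. Define
$$Y=\{\lambda\ge0:\|\lambda\|\le\Lambda\},\qquad \phi(x)=F(x)+\Lambda\|[g(x)]_+\|,\qquad \Delta=\phi(x_0)-\min F,$$
$$G(a,\nu)=\max_{\lambda\in Y}\langle\lambda-\nu,a\rangle=\Lambda\|a_+\|-\langle\nu,a\rangle .$$
For $\nu\in Y$, the function $G(\cdot,\nu)$ is non-negative and $2\Lambda$-Lipschitz.

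**Definition 5 (Certificate).** A finitely supported random $x\in X$ and a vector $\nu\in Y$ form a *certificate* if $\mathbb ER(x,\nu)^2\le\epsilon^2$ and $G(\mathbb Eg(x),\nu)\le\epsilon$. The certificate is *pure* if $x$ is deterministic.

Our algorithms compute certificates without any constraint qualification. To pass to KKT solutions, call $(x,u)\in X\times\mathbb R^m_+$ *degenerate* if $\|u\|=1$ and $0\in\sum_ju_j\partial g_j(x)+\mathcal N_X(x)$. Consider two conditions:

- **(CQ1)** No degenerate pair has $u_jg_j(x)\ge0$ for all $j$.
- **(CQ2)** No degenerate pair has $\langle u,g(x)\rangle\ge0$.

The first is the extended Mangasarian–Fromovitz condition. The second implies the first, and they coincide for $m=1$.

**Lemma 6 (From certificates to KKT solutions).**

(a) A certificate with $\|\nu\|\le\Lambda/2$ gives a mixed $\epsilon$-KKT solution, and an $\epsilon$-KKT point if it is pure.

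(b) Under (CQ1), the multipliers of all pure certificates are bounded by a constant $\Lambda_0$ independent of $\epsilon$ and $\Lambda$. Under (CQ2), the same holds for all certificates.

**Remark 7.** One need not know $\Lambda_0$. Run the algorithm with $\Lambda=2,4,8,\dots$ until $\|\nu\|\le\Lambda/2$. The number of runs and the final radius are bounded independently of $\epsilon$. This also works if one simply assumes, in the manner of [1], that the returned multipliers are bounded.

**Lemma 8 (One proximal step).** Let $\nabla h$ be $L_h$-Lipschitz on $X$. Let $z\in X$, $\lambda\ge0$ and $x=\operatorname{Prox}_\eta(z-\eta\nabla h(z),\lambda)$. Then passing from $z$ to $x$ lowers $h+r+\langle\lambda,g\rangle$ by at least $\frac12(\frac1\eta-L_h)\|x-z\|^2$, and
$$R(x,\lambda)\le\|\nabla f(x)-\nabla h(z)\|+\|x-z\|/\eta .$$
In particular, for $h=f$ and $\eta\le1/(2L)$,
$$\mathcal L(x,\lambda)\le\mathcal L(z,\lambda)-\frac{\|x-z\|^2}{4\eta},\qquad R(x,\lambda)\le\frac{2\|x-z\|}{\eta}. \tag{3}$$

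## 3 Mixed Solutions under Non-convex Lipschitz Constraints

### 3.1 Tracking the Multipliers with an Ellipsoid

For a continuous concave function $\varphi$ on $Y$, let
$$S_\varphi(\delta)=\{\lambda\in Y:\varphi(\lambda)\ge\max\nolimits_Y\varphi-\delta\}.$$
As $\varphi$ changes during the run, we keep this set inside an ellipsoid
$$E(y,H)=\{\lambda:(\lambda-y)^\top H^{-1}(\lambda-y)\le1\}.$$
Initially $y=0$ and $H=\Lambda^2I$. With $|a|_H=\sqrt{a^\top Ha}$, we use two operations.

- $\mathrm{Cut}(a)$, for $a\neq0$: compute $b=Ha/|a|_H$ and set
$$y\leftarrow y+\frac{4m-1}{8m(m+1)}\,b,\qquad H\leftarrow\Big(1+\frac1{2m^2}\Big)\Big(H-\frac{bb^\top}{m+1}\Big).$$
- $\mathrm{Inflate}(\theta)$, for $\theta\ge1$: set $H\leftarrow\theta^2H$.

The first is a version of the classical shallow cut [16]. The cost of the second will be charged to primal descent.

**Lemma 9 (Ellipsoid accounting).**

(a) $\mathrm{Cut}(a)$ retains every $\lambda\in E(y,H)$ with $\langle a,\lambda-y\rangle\ge-|a|_H/(4m)$. It lowers $\log\det H$ by at least $1/(6m)$.

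(b) If $S_\varphi(\delta)\subseteq E(y,H)$ and $K\ge1$, then $S_\varphi(K\delta)\subseteq E(y,(2K-1)^2H)$.

(c) Suppose that after $N_{\rm cut}$ cuts and inflations by factors $\theta_i$, the ellipsoid contains $S_\varphi(\delta)$ for some $B$-Lipschitz $\varphi$. Then
$$N_{\rm cut}\le12m^2\Big[\log(2+4\Lambda B/\delta)+\sum_i\log\theta_i\Big].$$

If $y\notin Y$, part (a) shows that $\mathrm{Cut}(\Pi_Y(y)-y)$ discards no point of $Y$.

### 3.2 Description of Algorithm

The method stores a finite pool $\mathcal A\subset X$. As in level methods [17], the pool defines a concave model and its maximum:
$$U(\lambda)=\min_{z\in\mathcal A}\mathcal L(z,\lambda),\qquad P=\max_YU .$$
By the minimax theorem, some distribution $\pi$ on $\mathcal A$ satisfies
$$\max_{\lambda\in Y}\mathbb E_\pi\mathcal L(z,\lambda)=P. \tag{4}$$
As in [11], we may take $\pi$ to have at most $m+1$ atoms. Indeed, replace it by a basic optimal solution of the linear program $\min_{\pi'}\{\mathbb E_{\pi'}F:\mathbb E_{\pi'}g=\mathbb E_\pi g\}$. Computing $P$ and $\pi$ uses only stored values of $F$ and $g$.

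> **Algorithm 1.** Set $\eta=\frac1{2(L+\Lambda M)}$, $s=\frac{\eta\epsilon}2$, $\gamma=\frac{s^2}{8\eta}$ and $\mathcal A=\{x_0\}$. Each iteration executes the first case that applies.
>
> 1. If $y\notin Y$, call $\mathrm{Cut}(\Pi_Y(y)-y)$.
> 2. If $U(y)<P-\gamma$, call $\mathrm{Cut}(g(z))$ for a point $z\in\mathcal A$ attaining $U(y)$.
> 3. Otherwise perform a *primal round*. Compute $z^+=\operatorname{Prox}_\eta(z-\eta\nabla f(z),y)$ for each atom $z$ of $\pi$.
>    - If $\mathbb E_\pi\|z^+-z\|^2\le s^2$, return the random point $z^+$, where $z\sim\pi$, and $\nu=y$.
>    - If not, add the points $z^+$ to $\mathcal A$. With $P'$ the new value of $P$, call $\mathrm{Inflate}(1+2(P-P')/\gamma)$.

### 3.3 Convergence Guarantees

**Lemma 10 (Localization and progress).** Algorithm 1 maintains $S_U(\gamma)\subseteq E(y,H)$. Every non-terminal primal round either lowers $P$ by at least $\gamma$ or is immediately followed by a cut.

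**Lemma 11 (Termination).** The output of Algorithm 1 is a certificate. If $g_j(x_0)\le-\sigma<0$ for all $j$, then $\|\nu\|\le(\Delta+1)/\sigma$.

**Theorem 12 (Rate for mixed solutions).** Algorithm 1 returns a certificate with at most $m+1$ atoms within
$$O\Big(\frac{m^2(L+\Lambda M)\Delta}{\epsilon^2}+m^2\log\Big(2+\frac{\Lambda B}\gamma\Big)\Big)$$
iterations. Each iteration uses at most $m+1$ gradients and $m+1$ proximal steps. The output is a mixed $\epsilon$-KKT solution in either of these cases:

- (CQ2) holds and $\Lambda\ge2\Lambda_0$.
- $g_j(x_0)\le-\sigma<0$ for all $j$, and $\Lambda\ge2(F(x_0)-\min F+1)/\sigma$.

*Proof.* The value $P$ starts at $\phi(x_0)$, never increases, and satisfies $P\ge U(0)\ge\min F$. Hence $\sum_i\log\theta_i\le2\Delta/\gamma$. Since $U$ is $B$-Lipschitz, Lemmas 9(c) and 10 give
$$N_{\rm cut}\le12m^2\big[\log(2+4\Lambda B/\gamma)+2\Delta/\gamma\big]$$
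at all times. By Lemma 10, there are at most $N_{\rm cut}+\Delta/\gamma+1$ primal rounds. Substitute $1/\gamma=64(L+\Lambda M)/\epsilon^2$, and apply Lemmas 11 and 6. ∎

**Remark 13.** The iteration count does not use continuity of $g$. Suppose $g$ is only bounded and lower semicontinuous, and set $M=0$ in the parameters. The method still stops, with $G(\mathbb E_\pi g,y)\le\gamma$ and $\mathbb E_\pi\|(z-z^+)/\eta\|^2\le\epsilon^2/4$.

## 4 Deterministic Solutions under Non-smooth Constraints

### 4.1 A Proximal Dual Function

Let Assumption 4 hold with $\ell<\infty$, and put $p=2(L+\Lambda M+\Lambda\ell)$. For $z\in X$ and $\lambda\in Y$, the model
$$Q_z(x,\lambda)=f(z)+\langle\nabla f(z),x-z\rangle+r(x)+\langle\lambda,g(x)\rangle+\tfrac p2\|x-z\|^2$$
is $p/2$-strongly convex in $x$. Its minimizer $x_z(\lambda)$ is given by one step (2). Define
$$d_z(\lambda)=\min_xQ_z(x,\lambda),\qquad P(z)=\max_Yd_z,\qquad \Gamma_z(\lambda)=P(z)-d_z(\lambda).$$
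By the minimax theorem, $P(z)=\min_x\max_{\lambda\in Y}Q_z(x,\lambda)$. Let $x_z^*$ attain this minimum. Similar value functions are used in [4, 8]. The property we exploit is that $\sqrt{\Gamma_z}$ is Lipschitz in $z$, even when optimal multipliers are not unique.

**Lemma 14 (Stability of the dual gap).** For $z,z'\in X$ and $\lambda\in Y$,
$$\tfrac p4\|x_z(\lambda)-x_z^*\|^2+G(g(x_z^*),\lambda)\le\Gamma_z(\lambda), \tag{5}$$
$$\sqrt{\Gamma_z(\lambda)}\le\sqrt{\Gamma_{z'}(\lambda)}+2\sqrt p\,\|z-z'\|, \tag{6}$$
$$P(z)-P(z')\ge\tfrac p4\|x_z^*-z\|^2-\tfrac{3p}4\|x_z^*-z'\|^2. \tag{7}$$
Moreover, $\min F\le\phi(x_z^*)\le P(z)\le\phi(z)$.

### 4.2 Description of Algorithms

> **Algorithm 2 (weakly convex constraints).** Set $\eta=1/p$, $s=\frac{\eta\epsilon}2$, $\delta=\frac{ps^2}{256m}$ and $z=x_0$.
>
> In each iteration, if $y\notin Y$, call $\mathrm{Cut}(\Pi_Y(y)-y)$. Otherwise compute $x=\operatorname{Prox}_\eta(z-\eta\nabla f(z),y)$ and execute the first case that applies.
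>
> 1. If $|g(x)|_H>4m\delta$, call $\mathrm{Cut}(g(x))$.
> 2. If $\|x-z\|\le s$, return $(x,y)$.
> 3. Otherwise *move*: with $q=\|x-z\|^2/s^2$, call $\mathrm{Inflate}(4100\,mq)$ and set $z\leftarrow x$.

Apart from oracle calls, an iteration takes $O(n+m^2)$ arithmetic operations.

For large or infinite $\ell$ we use a simpler method. It combines Nesterov smoothing [18], as in [10], with reuse of gradients in the spirit of [19].

> **Algorithm 3 (Lipschitz constraints).** Set $\rho=\Lambda^2/\epsilon$, $\eta=\frac1{4L+2\rho M^2}$ and $z=c=x_0$. Write
> $$h_c(x)=f(c)+\langle\nabla f(c),x-c\rangle+L\|x-c\|^2 .$$
> Repeat the following steps.
>
> 1. Compute $\nu=\Pi_Y(\rho g(z))$ and $x=\operatorname{Prox}_\eta(z-\eta\nabla h_c(z),\nu)$.
> 2. If $\|x-c\|>\epsilon/(6L)$, *refresh* $c\leftarrow x$. Otherwise, if $\|x-z\|\le\eta\epsilon/4$, return $(x,\nu)$.
> 3. Set $z\leftarrow x$.

### 4.3 Convergence Guarantees

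**Lemma 15 (Localization and descent).** Algorithm 2 maintains $S_{d_z}(\delta)\subseteq E(y,H)$. A move lowers $P(z)$ by at least $3ps^2q/32$. The output is a pure certificate.

**Theorem 16 (Rate under weak convexity).** Under Assumption 4 with $\ell<\infty$, Algorithm 2 returns a pure certificate within
$$O\Big(\frac{m^2\log(2m)\,(L+\Lambda M+\Lambda\ell)\Delta}{\epsilon^2}+m^2\log\Big(2+\frac{\Lambda B}\delta\Big)\Big)$$
iterations, using at most $1+43p\Delta/\epsilon^2$ gradients. If (CQ1) holds and $\Lambda\ge2\Lambda_0$, the output is an $\epsilon$-KKT point.

*Proof.* By Lemmas 14 and 15, the values $q_i>1$ at the moves satisfy
$$\sum_iq_i\le\frac{32\Delta}{3ps^2}\le\frac{43p\Delta}{\epsilon^2}.$$
This bounds the number of moves, and only a move requires a new gradient. Next, $\log(4100mq)\le q\log(4100m)$ for $q\ge1$, and $d_z$ is $B$-Lipschitz. Lemma 9(c) therefore bounds the number of cuts as claimed. The last assertion is Lemma 6. ∎

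For Algorithm 3, define
$$\psi(a)=\max_{\lambda\in Y}\Big\{\langle\lambda,a\rangle-\frac{\|\lambda\|^2}{2\rho}\Big\},\qquad J=h_c(z)+r(z)+\psi(g(z)).$$

**Lemma 17 (Descent of the smoothed penalty).** In Algorithm 3, $\min F\le J\le\phi(x_0)$. An iteration with a refresh lowers $J$ by at least $\epsilon^2/(72L)$. Any other non-terminal iteration lowers it by at least $\eta\epsilon^2/64$. The output is a pure certificate.

**Theorem 18 (Rate without weak convexity).** Algorithm 3 returns a pure certificate using at most $1+72L\Delta\epsilon^{-2}$ gradients and
$$1+328L\Delta\epsilon^{-2}+128\Lambda^2M^2\Delta\epsilon^{-3}$$
proximal steps. If (CQ1) holds and $\Lambda\ge2\Lambda_0$, the output is an $\epsilon$-KKT point.

*Proof.* Sum the decreases in Lemma 17, noting that only a refresh requires a new gradient. Then apply Lemma 6. ∎

**Remark 19.** If $x_0$ is feasible, (CQ1) is needed only at feasible points. In that case $\Delta$ does not depend on $\Lambda$, and both outputs satisfy $\Lambda\|[g(x)]_+\|\le\Delta+1$. For Algorithm 2 this follows from $\phi(x_z^*)\le F(x_0)$ and $\|x-x_z^*\|\le s/4$ (Appendix C). For Algorithm 3 it follows from $\Lambda\|[g(x)]_+\|-\epsilon/2\le\psi(g(x))\le\Delta$. When the proof of Lemma 6(b) is applied to these outputs, its limit point is therefore feasible.

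## 5 Lower Bounds

We first show that bounded multipliers do not make PLADA converge.

**Proposition 20.** Let $X=[-\frac1{200},\frac1{200}]$, let $r$ be its indicator, and let $f(x)=-x$ and $g(x)=x-|x|/2$. Then $0$ is a KKT point. For an admissible choice of parameters, PLADA has bounded multipliers, but none of its iterates is an $\epsilon$-KKT point for $\epsilon<1/400$.

We now consider arbitrary randomized algorithms that know $r$ and make two kinds of queries.

- A *local query* at $x\in X$ returns the values and gradients of $f$ and $g$. Our hard instances are smooth.
- A *proximal query* returns the entire solution set of (2). It may use any $v$, any $\eta>0$, and a multiplier of either sign.

**Theorem 21 (Lower bounds).** There are absolute constants $c,C>0$ such that, for $0<\epsilon\le c$ and $C\le\ell\le\infty$, each statement below holds for some distribution over instances. The instances have $m=1$ and satisfy Assumptions 2–4 and (CQ2). The quantities $L$, $M$, $B$, $\operatorname{diam}X$ and $\max_XF-\min F$ are at most $C$.

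(a) An algorithm making at most $c\min\{\ell,\epsilon^{-1}\}\epsilon^{-2}$ queries outputs an $\epsilon$-KKT point with probability at most $1/4$. These instances share a strictly feasible point, and all their pure certificates have $\nu\le3$.

(b) An algorithm making at most $c\epsilon^{-2}$ local queries and any number of proximal queries outputs a mixed $\epsilon$-KKT solution with probability at most $1/3$.

Part (b) is the bound of [13] adapted to a ball. For part (a), we hide a long chain inside a narrow ridge of $g$ that contains every approximate KKT point. A large proximal step leaves the ridge and reveals nothing. A small one reveals only one level of the chain.

**Corollary 22.** Fix $m$, let $\ell\geq C$, and fix sufficiently large bounds on the constants in Theorem 21 and on the multipliers of pure certificates. The optimal number of queries for an $\epsilon$-KKT point is $\Theta(\min\{\ell,\epsilon^{-1}\}\epsilon^{-2})$. The same holds if each of the three KKT residuals of a random output is only required to have expectation at most $\epsilon$.

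*Proof.* Theorems 16 and 18 give the upper bound. Theorem 21(a), padded with inactive constraints, gives the lower bound. By Markov's inequality, an output whose three expected residuals are at most $\epsilon$ is a $6\epsilon$-KKT point with probability at least $1/2$. ∎

## 6 Conclusions

With a fixed number of constraints, Lagrangian proximal steps attain the unconstrained rate $O(\epsilon^{-2})$ in two settings: mixed solutions under Lipschitz constraints, and single points under weakly convex constraints. A single point under Lipschitz constraints costs $\Theta(\epsilon^{-3})$. Averaging the constraint values before testing them thus saves exactly a factor of order $1/\epsilon$. We have not optimized the dependence on $m$, and we leave inexact and stochastic proximal steps for future work.

## Appendix A. Proofs of the Preliminary Lemmas

### A.1 Proof of Lemma 6

Write $a=\mathbb Eg(x)$. Then
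$$G(a,\nu)\ge(\Lambda-\|\nu\|)\|a_+\|+\langle\nu,a_-\rangle . \tag{8}$$

(a) If $\|\nu\|\le\Lambda/2$, then $\Lambda-\|\nu\|\ge\max\{1,\|\nu\|\}$. So the right side of (8) dominates both $\|a_+\|$ and $\sum_j|\nu_ja_j|$.

(b) Suppose there are certificates, with arbitrary tolerances and radii, such that $\|\nu_k\|\to\infty$. By (8), each has $\langle\nu_k,a_-\rangle\le1$. Hence
$$\mathbb E\big[\langle\nu_k,g(x)\rangle-R(x,\nu_k)^2\big]\ge-2 .$$
Some atom $x_k$ therefore satisfies
$$\langle\nu_k,g(x_k)\rangle\ge-2,\qquad R(x_k,\nu_k)^2\le2+B\|\nu_k\|.$$
Choose $\xi_k\in\partial r(x_k)$ and $\zeta_{jk}\in\partial g_j(x_k)$ with
$$\nabla f(x_k)+\xi_k+\sum_j\nu_{kj}\zeta_{jk}=o(\|\nu_k\|).$$
The maps $\partial g_j$ are locally bounded and have closed graphs. Along a subsequence, $x_k\to x\in X$, $\nu_k/\|\nu_k\|\to u$ and $\zeta_{jk}\to\zeta_j\in\partial g_j(x)$. Thus $\xi_k/\|\nu_k\|\to\xi:=-\sum_ju_j\zeta_j$.

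For each $x'\in X$ we have $\langle\xi_k,x'-x_k\rangle\le r(x')-\min r$. Dividing by $\|\nu_k\|$ gives $\xi\in\mathcal N_X(x)$. So $(x,u)$ is degenerate and $\langle u,g(x)\rangle\ge0$, which contradicts (CQ2).

For pure certificates we also have $\langle\nu_k,[g(x_k)]_-\rangle\le1$. Then $\langle u,[g(x)]_-\rangle=0$, which contradicts (CQ1). ∎

### A.2 Proof of Lemma 8

Comparing $x$ with $z$ in (2) gives
$$\langle\nabla h(z),x-z\rangle+r(x)-r(z)+\langle\lambda,g(x)-g(z)\rangle\le-\frac{\|x-z\|^2}{2\eta}.$$
Adding the descent inequality for $h$ proves the decrease. Fermat's rule and the sum rule for locally Lipschitz summands [20, Theorem 10.1 and Corollary 10.9] give
$$\frac{z-x}\eta-\nabla h(z)\in\partial r(x)+\sum_j\lambda_j\partial g_j(x),$$
which proves the residual bound. ∎

## Appendix B. Supporting Lemmas for Algorithm 1

### B.1 Proof of Ellipsoid Accounting (Lemma 9)

(a) Use affine coordinates $\xi$ in which the ellipsoid is the unit ball and $\xi_1=\langle a,\lambda-y\rangle/|a|_H$. The points to be retained satisfy $\|\xi\|^2\le1$ and $(\xi_1+\frac1{4m})(\xi_1-1)\le0$. Add $1/m$ times the second inequality to the first. With $t=\frac{4m-1}{8m(m+1)}$, this gives
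$$\Big(1+\frac1m\Big)(\xi_1-t)^2+\sum_{i>1}\xi_i^2\le1+\frac1{4m^2}+\Big(1+\frac1m\Big)t^2\le1+\frac1{2m^2}.$$
This describes the updated ellipsoid. The change in $\log\det H$ is
$$m\log\Big(1+\frac1{2m^2}\Big)-\log\Big(1+\frac1m\Big)\le\frac{1/2-\log2}m\le-\frac1{6m}.$$

(b) Let $\lambda^*$ maximize $\varphi$, and let $\lambda\in S_\varphi(K\delta)$. By concavity, $\lambda'=\lambda^*+(\lambda-\lambda^*)/K$ lies in $S_\varphi(\delta)$. Apply the triangle inequality in the ellipsoid's norm to
$$\lambda-y=K(\lambda'-y)-(K-1)(\lambda^*-y).$$

(c) For $t=(1+2\Lambda B/\delta)^{-1}$, the set $S_\varphi(\delta)$ contains $\lambda^*+t(Y-\lambda^*)$. The volume of this set is $(t/2)^m$ times that of the initial ball. Hence
$$-2m\log(2/t)\le-\frac{N_{\rm cut}}{6m}+2m\sum_i\log\theta_i,$$
which rearranges to the claim. ∎

### B.2 Proof of Localization and Progress (Lemma 10)

The inclusion holds initially and survives case 1. In case 2, every $\lambda\in S_U(\gamma)$ satisfies
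$$\langle g(z),\lambda-y\rangle\ge U(\lambda)-U(y)>0 .$$
So $g(z)\ne0$, and the cut retains $\lambda$.

Consider a non-terminal primal round, and let $U'\le U$ be the new model. Then $S_{U'}(\gamma)\subseteq S_U(\gamma+P-P')$. Lemma 9(b) with $K=1+(P-P')/\gamma$ shows that the inflation preserves the inclusion. By (3) and (4),
$$U'(y)\le\mathbb E_\pi\mathcal L(z^+,y)<P-\frac{s^2}{4\eta}=P-2\gamma .$$
If $P-P'<\gamma$, then $U'(y)<P'-\gamma$. Inflation does not change $y$, so case 2 applies next. ∎

### B.3 Proof of Termination (Lemma 11)

At termination, $y\in Y$ and $U(y)\ge P-\gamma$. By (4),
$$G(\mathbb E_\pi g(z),y)=P-\mathbb E_\pi\mathcal L(z,y)\le P-U(y)\le\gamma .$$
Since $\|\mathbb E g(z^+)-\mathbb Eg(z)\|\le Ms$, we obtain $G(\mathbb Eg(z^+),y)\le\gamma+2\Lambda Ms\le\epsilon$. By (3), $\mathbb ER(z^+,y)^2\le4s^2/\eta^2=\epsilon^2$.

For a strictly feasible start, $x_0\in\mathcal A$ gives
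$$\min F-\gamma\le U(y)\le F(x_0)-\sigma\|y\|.$$
The multiplier bound follows because $\gamma\le1$. ∎

## Appendix C. Supporting Lemmas for Algorithms 2 and 3

### C.1 Proof of Stability of the Dual Gap (Lemma 14)

Strong convexity gives
$$Q_z(x,\lambda)\ge d_z(\lambda)+\tfrac p4\|x-x_z(\lambda)\|^2. \tag{9}$$
Taking $x=x_z^*$ and using $Q_z(x_z^*,\lambda)=P(z)-G(g(x_z^*),\lambda)$ proves (5).

For (6), observe that $Q_z(x,\lambda)-Q_{z'}(x,\lambda)=\langle e,x\rangle+c_0$ for a constant $c_0$, where
$$e=\nabla f(z)-\nabla f(z')+p(z'-z),\qquad\|e\|\le2p\|z-z'\|.$$
Testing at $x_{z'}^*$ and applying (9) at $z'$ give, respectively,
$$P(z)\le P(z')+\langle e,x^*_{z'}\rangle+c_0,\qquad d_z(\lambda)\ge d_{z'}(\lambda)+\langle e,x_{z'}(\lambda)\rangle-\frac{\|e\|^2}p+c_0 .$$
Subtract these inequalities and use (5) at $z'$:
$$\Gamma_z(\lambda)\le\Gamma_{z'}(\lambda)+2\|e\|\sqrt{\Gamma_{z'}(\lambda)/p}+\frac{\|e\|^2}p=\Big(\sqrt{\Gamma_{z'}(\lambda)}+\frac{\|e\|}{\sqrt p}\Big)^2 .$$

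Finally, $L\le p/2$ implies
$$\phi(x)+\tfrac p4\|x-z\|^2\le\max_{\lambda\in Y}Q_z(x,\lambda)\le\phi(x)+\tfrac{3p}4\|x-z\|^2 .$$
At $x=x_z^*$, the lower bound with center $z$ and the upper bound with center $z'$ give (7). The lower bound also gives $\phi(x_z^*)\le P(z)$, and the upper bound at $x=z$ gives $P(z)\le\phi(z)$. ∎

### C.2 Proof of Localization and Descent (Lemma 15)

The inclusion holds initially and survives cuts made when $y\notin Y$. For $y\in Y$ and $x=x_z(y)$, we have
$$d_z(\lambda)\le d_z(y)+\langle g(x),\lambda-y\rangle\qquad(\lambda\in Y). \tag{10}$$
Thus $\langle g(x),\lambda-y\rangle\ge-\delta$ on $S_{d_z}(\delta)$. By Lemma 9(a), case 1 preserves the inclusion.

In cases 2 and 3, apply (10) to a maximizer of $d_z$, which lies in the ellipsoid. This gives
$$\Gamma_z(y)\le|g(x)|_H\le4m\delta=ps^2/64 .$$
By (5), $\|x-x_z^*\|\le s/4$ and $G(g(x_z^*),y)\le ps^2/64$.

In case 2, (3) gives $R(x,y)\le\epsilon$, and
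$$G(g(x),y)\le ps^2/64+\Lambda Ms/2\le\epsilon .$$

In case 3, $\|x-x_z^*\|\le\frac14\|x-z\|$, and so $\|x_z^*-z\|\ge\frac34\|x-z\|$. By (7),
$$P(z)-P(x)\ge\tfrac{3p}{32}\|x-z\|^2 .$$
If $\Gamma_x(\lambda)\le\delta$, then (6) gives
$$\Gamma_z(\lambda)\le2\delta+8ps^2q=(2+2048mq)\delta .$$
By Lemma 9(b), inflation by $3+4096mq\le4100mq$ preserves the inclusion. ∎

### C.3 Proof of Descent of the Smoothed Penalty (Lemma 17)

The function $\psi$ has the $\rho$-Lipschitz gradient $\nabla\psi(a)=\Pi_Y(\rho a)$, and $0\le\psi(a)\le\Lambda\|a_+\|$. Also $h_c(x)\ge f(x)+\frac L2\|x-c\|^2$ on $X$. So $J\ge\min F$, and initially $J\le\phi(x_0)$.

Smoothness of $\psi$ gives
$$\psi(g(x))\le\psi(g(z))+\langle\nu,g(x)-g(z)\rangle+\tfrac{\rho M^2}2\|x-z\|^2 .$$
Together with Lemma 8 for $L_h=2L$, this shows that replacing $z$ by $x$ lowers $J$ by at least $\|x-z\|^2/(4\eta)$. A refresh lowers it further by at least $\frac L2\|x-c\|^2$. The two thresholds in step 2 now give the stated decreases.

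At termination, Lemma 8 gives
$$R(x,\nu)\le3L\|x-c\|+(2L+1/\eta)\|x-z\|\le\epsilon .$$
Since $\nu$ attains the maximum defining $\psi(g(z))$, we have $G(g(z),\nu)\le\Lambda^2/(2\rho)=\epsilon/2$. Finally, $1/\eta\ge4+2\Lambda^2M^2\ge\Lambda M$, so
$$G(g(x),\nu)\le\epsilon/2+\Lambda M\eta\epsilon/2\le\epsilon . \qquad ∎$$

## Appendix D. Proof of Proposition 20

Since $\frac12\in\partial g(0)$, the origin is a KKT point with $\nu=2$. In [1, Algorithm 1], take $\alpha=2$ and $\beta=\frac12$, so that $\rho=1$. Take $\eta=\tau=\frac1{10}$, which is admissible for $L=1$ and $M=\frac32$. The updates become
$$x_{k+1}\in\operatorname*{argmin}_{x\in X}\ \varphi_k(x):=-x+\lambda_kg(x)+5(x-x_k)^2,\qquad u_{k+1}=[u_k-\tau\lambda_k]_+,$$
$$\mu_{k+1}=\mu_k+\sigma_k(\lambda_k-\mu_k),\qquad\lambda_{k+1}=\mu_{k+1}+g(x_{k+1})+u_{k+1},$$
with $\sigma_k\in[0,1]$. Put $b=\frac1{200}$, and start from $x_0=b$, $u_0=0$, $\mu_0=1$ and $\lambda_0=1+g(b)$.

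*Every iterate is $\pm b$.* The piecewise linear part of $\varphi_k$ has slope $a_1=\frac32\lambda_k-1$ to the left of $0$ and slope $a_2=\frac12\lambda_k-1$ to the right. Thus $a_1=3a_2+2$. The slope of the quadratic part has modulus at most $0.1$.

- A minimizer $x\in(-b,0]$ requires $a_1\le0.1$. Then $a_2<-0.6$, and $\varphi_k(b)-\varphi_k(x)\le0.2b-0.5b<0$.
- A minimizer $x\in[0,b)$ requires $a_2\ge-0.1$. Then $a_1\ge1.7$, and $\varphi_k(x)-\varphi_k(-b)\ge1.6b-0.2b>0$.

Both cases contradict minimality.

*The multipliers are bounded.* While the multipliers are non-negative, $u_k=0$. Then $\lambda_k=\mu_k+g(x_k)$ and $\mu_{k+1}=\mu_k+\sigma_kg(x_k)$, where $|g|<0.01$.

If $\mu_k\ge2.6$, then $\lambda_{k-1}>2.5$, so $\varphi_{k-1}$ is increasing. Hence $x_k=-b$ and $\mu_{k+1}\le\mu_k$. If $\mu_k\le0.4$, then $\lambda_{k-1}<0.5$, so $\varphi_{k-1}$ is decreasing. Hence $x_k=b$ and $\mu_{k+1}\ge\mu_k$. By induction, $\mu_k\in[0.39,2.61]$ and $\lambda_k\in[0.38,2.62]$.

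*Neither endpoint is $\epsilon$-KKT.* We have $g(b)=1/400>\epsilon$. At $-b$, the condition $R\le\epsilon$ forces $\nu\ge\frac12$, and then $|\nu g(-b)|\ge3b/4>\epsilon$. ∎

## Appendix E. Proof of the Lower Bounds (Theorem 21)

### E.1 The Hard Instance

Following [13], let $\Psi(a)=0$ for $a\le\frac12$, and define
$$\Psi(a)=e^{1-(2a-1)^{-2}}\ \ (a>\tfrac12),\qquad\Phi(b)=\sqrt e\int_{-\infty}^be^{-t^2/2}\,dt,$$
$$\Upsilon(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$
The *link* $\Upsilon$ is smooth, and it is bounded together with its first two derivatives. It vanishes for $|a|\le\frac12$. Both partial derivatives are non-positive, and $\partial_b\Upsilon\le-1$ when $|a|\ge1$ and $|b|\le1$.

Fix three more smooth functions of one variable.

- The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- The function $V$ is non-increasing and vanishes on $[-\frac12,\frac12]$. Its derivative has compact support, and $V'(\xi)\le-1$ for $1\le|\xi|\le2$.
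- The function $A(\xi)=(\sqrt{1+\xi^2}-1)/4$ satisfies $0\le A(\xi)\le|\xi|/4$ and $|A'|\le\frac14$. Also $\operatorname{sign}(\xi)A'(\xi)\ge\frac16$ for $|\xi|\ge1$, and $A''\ge\frac1{45}$ on $[-2,2]$.

Let $2\le T\le N$ be integers, and write $x=(t_1,t_2,w)\in\mathbb R^2\times\mathbb R^d$. Take an orthonormal family of vectors $e_i,e_{ij}\in\mathbb R^d$, for $1\le i\le T$ and $1\le j\le2N$. The *hidden variables* are
$$\alpha_{ij}=T\sqrt N\langle e_{ij},w\rangle,\qquad\beta_i=\sqrt T\langle e_i,w\rangle .$$
With the convention $\alpha_{i0}=1$, set
$$h_i=\frac1N\Big[\sum_{j=1}^{2N}\Upsilon(\alpha_{i,j-1},\alpha_{ij})+\sum_{j=N+1}^{2N}\Upsilon(\alpha_{ij},\beta_i)\Big],$$
$$\omega_i=\chi(\beta_i)\prod_{i'<i}\big(1-\chi(\beta_{i'})\big),\qquad W=\sum_{i=1}^T\omega_ih_i .$$
The instance is
$$f(x)=-t_1+\frac1T\sum_{i=1}^TV(\beta_i),$$
$$g(x)=t_1+\frac1T\Big[A(Tt_2)-A(Tt_1)+\kappa\,\chi(Tt_1)\chi(Tt_2)\,W\Big].$$
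The function $r$ is the indicator of $X=[-1,1]^2\times\{\|w\|\le D\}$. The absolute constants $\kappa$ and $D$ are chosen below.

**Lemma 23 (Derivative bounds).** Some absolute constant $C_0\ge1$ bounds each of
$$(1+\|\chi'\|_\infty+\|\chi''\|_\infty)|W|,\quad|\partial_{\beta_i}W|,\quad N|\partial_{\alpha_{ij}}W|,\quad\frac{\|\nabla_wW\|}T,\quad\frac{\|\nabla_w^2W\|}{T^2},\quad\|\nabla f\|,\quad\|\nabla^2f\|.$$

*Proof.* We have $h_i=O(1)$ and $\partial_{\beta_i}h_i=O(1)$. Each $\alpha_{ij}$ enters at most three links, so $\partial_{\alpha_{ij}}h_i=O(1/N)$.

The vector $\omega$ is affine in each number $\chi(\beta_i)\in[0,1]$, and $\|\omega\|_1\le1$ on the whole cube. Its first and second partial derivatives in these numbers therefore have $\ell_1$-norm at most $2$ and $4$. This proves the first three bounds.

Let dots denote derivatives along a unit direction in $w$. Then $\sum_{ij}\dot\alpha_{ij}^2\le T^2N$, $\sum_i\dot\beta_i^2\le T$ and $\sum_i|\dot\beta_i|\le T$. It follows that
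$$\dot h_i=O\Big(\tfrac1N\sum_j|\dot\alpha_{ij}|+|\dot\beta_i|\Big)=O(T),\qquad\ddot h_i=O\Big(\tfrac1N\sum_j\dot\alpha_{ij}^2+\dot\beta_i^2\Big)=O(T^2).$$
Likewise $\|\dot\omega\|_1=O(T)$ and $\|\ddot\omega\|_1=O(T^2)$. The product rule gives the next two bounds.

The last two follow from $\nabla_wf=T^{-1/2}\sum_iV'(\beta_i)e_i$ and $\nabla_w^2f=\sum_iV''(\beta_i)e_ie_i^\top$. ∎

Set $\kappa=1/(200C_0)$ and $D=8C_0/\kappa$. On $X$, the functions $f$, $g$ and $\nabla g$ are bounded by absolute constants, and $\|\nabla^2g\|\le C_1T$ for an absolute constant $C_1$. Moreover,
$$\tfrac12\le\partial_{t_1}g\le\tfrac32,\qquad|g-t_1|\le\tfrac12\quad\text{on }X. \tag{11}$$

By (11), the point $(-1,0,0)$ is strictly feasible. A degenerate pair must have $t_1=-1$, where $g\le-\frac12$, so (CQ2) holds.

Now consider a pure certificate with $\epsilon\le\frac14$. If $t_1>-1$, its $t_1$-residual gives $\nu/2\le1+\epsilon$. If $t_1=-1$, then (8) gives $\nu\le2\epsilon$. In both cases $\nu\le3$.

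### E.2 Location of Approximate KKT Points

**Lemma 24.** If $\epsilon T\le\frac18$ and $\epsilon<\kappa/(4\sqrt N)$, then every $\epsilon$-KKT point has $|\beta_T|\ge2$.

*Proof.* Note that $\epsilon<1/800$. Approximate feasibility and (11) give $t_1<1$. The $t_1$-residual then forces $\nu\ge\frac12$, and complementarity gives $|g|\le2\epsilon$. Hence $t_1>-1$, and so $\nu\le3$.

If $|Tt_2|\ge1$, then $\operatorname{sign}(t_2)\partial_{t_2}g\ge\frac16-\frac1{200}>\frac18$. Any nonzero normal component in this coordinate has the sign of $t_2$. The residual would thus exceed $\frac1{16}$, so $|Tt_2|<1$.

If $|Tt_1|\ge1$, then
$$|Tg|\ge\tfrac34-\tfrac14-\tfrac1{200}>\tfrac14\ge2\epsilon T,$$
a contradiction. Both cutoffs in $g$ therefore equal $1$, and
$$\Big\|\nabla_wf+\frac{\nu\kappa}T\nabla_wW+\mu w\Big\|\le\epsilon$$
for some $\mu\ge0$ that vanishes unless $\|w\|=D$. Lemma 23 gives $\mu D\le2C_0$, so $\mu\le\kappa/4$. The components of this residual along $e_i$ and $e_{ij}$ are
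$$\frac1{\sqrt T}\big[V'(\beta_i)+\nu\kappa\,\partial_{\beta_i}W+\mu\beta_i\big],\qquad\frac1{\sqrt N}\big[\nu\kappa N\,\partial_{\alpha_{ij}}W+\mu\alpha_{ij}/T\big]. \tag{12}$$

Suppose $|\beta_T|<2$, and let $i$ be the first index with $|\beta_i|<2$. If $|\beta_i|\ge1$, the first bracket in (12) is at most $-1+\frac3{200}+\frac\kappa2\le-\frac\kappa4$.

If $|\beta_i|<1$, then $W=h_i$ under small changes of the variables of block $i$. There are two cases.

- Some $|\alpha_{ij}|<1$. For the first such $j$ we have $N\partial_{\alpha_{ij}}h_i\le-1$, so the second bracket is at most $-\frac\kappa2+\frac\kappa4$.
- All $|\alpha_{ij}|\ge1$. Then $\partial_{\beta_i}h_i\le-1$, so the first bracket is at most $-\frac\kappa2+\frac\kappa4$.

Since $T\le N$, the residual is in every case at least $\kappa/(4\sqrt N)>\epsilon$. This is a contradiction. ∎

### E.3 Information Revealed by One Query

Give $\alpha_{ij}$ and $e_{ij}$ the *level* $(i-1)(N+2)+\min\{j,N+1\}$. Give $\beta_i$ and $e_i$ the level $i(N+2)$.

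For $k\ge1$, obtain $f^{(k)}$ and $g^{(k)}$ by setting all hidden variables of level greater than $k$ to zero. This amounts to an orthogonal projection of $w$, so the bounds of Lemma 23 remain valid.

Put $\vartheta=1/(10T\sqrt N(D+1))$. Let $v_w$ be the $w$-part of a query point. Call the query *$k$-blind* if $|\langle e,v_w\rangle|\le\vartheta\|v_w\|$ for every vector $e$ of the family with level at least $k$.

**Lemma 25.** A $k$-blind query has the same answer for $(f,g)$ and for $(f^{(k)},g^{(k)})$.

*Proof.* Let $Z_k$ be the open set on which all hidden variables of level at least $k$ have modulus below $\frac12$. We claim that the two instances agree on $Z_k$.

On this set, truncation changes no value $V(\beta_i)$ or $\chi(\beta_i)$. Consider a link that contains a truncated variable. If its first argument is a hidden variable, that argument has level at least $k$, so the link vanishes before and after truncation. The only other possibility is $\Upsilon(1,\alpha_{i1})$. In that case $i\ge2$ and $\beta_{i-1}$ has level at least $k$, so $\omega_i=0$. This proves the claim.

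A $k$-blind local query lies in $Z_k$, which settles local queries.

A proximal query minimizes $\tau\tilde g(x)+\frac12\|x-v\|^2$ over $X$, where $\tau=\eta\lambda$ and $\tilde g$ is $g$ or $g^{(k)}$. It suffices to show that all minimizers of both problems lie in a set on which $g=g^{(k)}$.

*Case $|\tau|T>60$.* For $|Tt_1|<2$, we have
$$\partial_{t_1}^2\tilde g\le-T\big(\tfrac1{45}-\tfrac1{200}\big)\le-T/60 .$$
Such values of $t_1$ are interior to $[-1,1]$, because $T\ge2$. If $\tau>0$, the objective has a negative second derivative there, so every minimizer has $|Tt_1|\ge2$. If $\tau<0$, the same argument with $\partial_{t_2}^2\tilde g\ge T/60$ gives $|Tt_2|\ge2$. Either way a cutoff vanishes, and $g=g^{(k)}$.

*Case $|\tau|T\le60$.* A minimizer satisfies
$$(1+\mu)w=v_w-\tau\nabla_w\tilde g(x)$$
for some $\mu\ge0$. Since $\|\tau\nabla_w\tilde g\|\le1$, we have $\|v_w\|/(1+\mu)\le D+1$. By blindness, $v_w$ contributes at most $T\sqrt N\vartheta(D+1)=0.1$ to the modulus of each hidden variable of level at least $k$.

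By Lemma 23, the gradient term contributes at most
$$T\sqrt N\,|\tau|\,\frac{\kappa C_0}{\sqrt N}\le0.3\ \text{ to }|\alpha_{ij}|,\qquad\sqrt T\,|\tau|\,\frac{\kappa C_0}{\sqrt T}\le0.3\ \text{ to }|\beta_i|.$$
Hence the minimizer lies in $Z_k$. ∎

### E.4 Proof of Theorem 21

**(a)** Choose
$$N=\Big\lfloor\Big(\frac\kappa{8\epsilon}\Big)^2\Big\rfloor,\qquad T=\Big\lfloor\min\Big\{\frac\ell{C_1},\frac1{8\epsilon}\Big\}\Big\rfloor,\qquad K=T(N+2).$$
For small $c$ and large $C$, we have $2\le T\le N$. Assumption 4 and the hypotheses of Lemma 24 then hold, and $K-1\ge c\min\{\ell,\epsilon^{-1}\}\epsilon^{-2}$.

Draw the orthonormal family of $n_0=T(2N+1)$ vectors uniformly at random. Fix the random seed of an algorithm that makes at most $K-1$ queries, and regard its output as one more local query. Simulate the algorithm, answering its $k$-th query with $(f^{(k)},g^{(k)})$.

In the simulation, the $k$-th query depends only on vectors of level below $k$. Conditionally on these, each remaining vector is uniform on the unit sphere of a subspace of dimension at least $d-n_0$. By Markov's inequality and a union bound, the probability that the $k$-th query fails to be $k$-blind for some $k$ is at most
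$$\frac{Kn_0}{\vartheta^2(d-n_0)}.$$
Choose $d$ so large that this is at most $\frac14$.

Outside this event, Lemma 25 and induction show that the simulation is the true run. Since $\beta_T$ has level $K$, the output has $|\beta_T|<\frac12$. By Lemma 24, it is not an $\epsilon$-KKT point. Averaging over the seed proves (a).

**(b)** Take $g\equiv-1$, let $r$ be the indicator of $X=\{\|w\|\le D'\}$, and set $N=\lfloor1/(25\epsilon^2)\rfloor$. For a uniformly random orthonormal family $e_1,\dots,e_N$, define
$$f(w)=\frac1N\sum_{j=1}^N\Upsilon(\alpha_{j-1},\alpha_j),\qquad\alpha_0=1,\quad\alpha_j=\sqrt N\langle e_j,w\rangle .$$
This function and its first two derivatives are bounded by an absolute constant. For a large absolute constant $D'$, any normal vector $\mu w$ with $\|\nabla f+\mu w\|\le1$ has $\mu\le\frac12$.

If $|\alpha_N|<1$, consider the first $j$ with $|\alpha_j|<1$. The component of the residual along $e_j$ shows that $R\ge1/(2\sqrt N)>2\epsilon$.

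Proximal queries are projections onto $X$ and carry no information. The simulation argument of (a), with $\alpha_j$ at level $j$, shows that fewer than $N$ local queries produce a point with $R\le2\epsilon$ with probability at most $\frac14$. On the other hand, a sample from a mixed $\epsilon$-KKT solution has $R\le2\epsilon$ with probability at least $\frac34$. The probability of producing a mixed $\epsilon$-KKT solution is therefore at most $\frac13$. ∎
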